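# On the Direct Backtesting of Economic Tail Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kou and Peng showed that the mean and Value-at-Risk (VaR) are the only elicitable distortion risk measures. We determine how accurately a general distortion risk measure can be backtested from its reported values alone. The $T=nN$ losses come from $N$ regimes of $n$ i.i.d. days, with known boundaries and unrelated distributions. Losses are either bounded, with densities bounded above and below, or have logistic or Student-type tails with finite variance. In the second case the distortion must satisfy an integrability condition.

The main result is that, for every such risk measure except VaR, the smallest detectable under-report is governed by $T^{-1/2}$ plus the weighted $L^1$ distance from the distortion function to the polynomials of degree $\sqrt n$. The lower bound loses a logarithmic factor and an arbitrarily small power of $T$ in the degree, so the exponent is exact whenever $N$ is a power of $n$. The exception for VaR disappears when risk measurements are averaged over scenarios. As an application, we compare median shortfall, expected shortfall, and a smoothed expected shortfall.

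## 1 Introduction

This paper asks how accurately a regulator can check a reported risk number against realized losses. The question lies behind the debate on whether capital should be set by VaR or by expected shortfall (ES).

Most of that debate concerns elicitability. ES is not elicitable (Weber 2006; Gneiting 2011). Kou and Peng (2016) prove that, among the risk measures satisfying the axioms of Choquet expected utility, only the mean and VaR are; see also Wang and Ziegel (2015). They recommend median shortfall (MS), which is a VaR. They also single out *direct* backtests, whose null hypothesis states only that the reported number is correct, and observe that none was available for ES.

Later work enlarges the report or restricts the model. ES is elicitable jointly with VaR (Fissler and Ziegel 2016). Wang and Wei (2020) and Frongillo and Kash (2021) study such enlargements, and Nolde and Ziegel (2017) and Wang, Wang, and Ziegel (2022) use them for backtesting. Casalaina-Martin et al. (2017) study elicitation from several observations of one distribution.

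The closest papers are Bayer and Dimitriadis (2022) and Wang and Yu (2026), whose tests need only ES forecasts. The first uses an auxiliary quantile regression, and the second uses i.i.d. or time-series models. Bartl and Eckstein (2024) give optimal estimation bounds for ES under a single distribution. These results do not say what the best direct backtest of a general risk measure can achieve when the loss distribution keeps changing.

We answer this question for the class of Kou and Peng, under the conditions of Section 2.1, when the distribution changes at known dates every $n$ days. Over $T$ days, VaR can be checked to accuracy $T^{-1/2}$. Every other member of the class incurs an additional error. With the slack stated in Theorem 2.1, this error is the distance from its distortion function to the polynomials of degree $\sqrt n$. No concavity or smoothness of the distortion is assumed. In particular, accuracy $T^{-1/2}$ is attainable under every polynomial growth of the number of regimes exactly when the risk measure is a VaR or its distortion is infinitely differentiable.

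The problem involves incidental parameters in the sense of Neyman and Scott (1948). Our test statistic is a combination of sample L-moments (Hosking 1990). The pairing of polynomial approximation with moment matching is due to Lepski, Nemirovski, and Spokoiny (1999); see also Cai and Low (2011) and Wu and Yang (2016). That method separates the *means* of a functional under two priors. A direct backtest requires the functional to equal the report *in every regime*, and meeting this constraint for an arbitrary distortion is the main work here.

Section 2 presents the main result. Section 3 treats averages over scenarios, and Section 4 applies both to the Basel Accords. Section 5 contains comments. Proofs are in the appendices.

## 2 Main Results

### 2.1 Risk Measures and Loss Distributions

Write $\bar G=1-G$. By Lemma 2.1 of Kou and Peng (2016), which builds on Schmeidler (1986), their Axioms A1–A5 hold exactly when, up to a positive factor,
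$$\rho(G)=\int_{-\infty}^0\big(h(\bar G(x))-1\big)dx+\int_0^\infty h(\bar G(x))\,dx ,$$
where $h$ is nondecreasing, $h(0)=0$, and $h(1)=1$.

Fix $B>1$ and $\xi\in\{-1\}\cup[0,\tfrac12)$. Put
$$w_0(u)=[u(1-u)]^{-1-\xi},\qquad \varphi(u)=\sqrt{u(1-u)},\qquad v=\varphi w_0 .$$

**Definition 2.1.** The class $\mathcal G$ consists of the distributions for which $Q_G(u)=\mathrm{VaR}_{1-u}(G)$ is locally absolutely continuous on $(0,1)$ and $w_G=-Q_G'$ satisfies $B^{-1}w_0\le w_G\le Bw_0$ a.e. If $\xi=-1$, the support is also required to be $[0,1]$.

For $\xi=-1$ these are the densities on $[0,1]$ between $1/B$ and $B$. For large $B$, the class contains the logistic distribution when $\xi=0$, and the $t$ distribution with $1/\xi$ degrees of freedom when $\xi>0$.

We assume throughout that
$$h\text{ is continuous at }0\text{ and }1,\qquad \int_{(0,1)}v\,dh<\infty. \tag{1}$$
For bounded losses this costs nothing: $v$ is bounded, and a jump at an endpoint contributes a known constant to $\rho$. For unbounded losses, (1) is a standard type of condition for root-$T$ estimation from i.i.d. data.

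Condition (1) gives $hw_0\le Cu^{-1/2}$ near $0$, and the analogous bound for $1-h$ near $1$. Hence $\rho$ is finite on $\mathcal G$, and
$$\rho(G)=\int x\,dG(x)+\int_0^1(h(u)-u)\,w_G(u)\,du. \tag{2}$$
On $\mathcal G$, $\rho$ is a VaR exactly when $dh$ is a point mass.

### 2.2 Direct Backtesting

There are $N$ regimes of $n$ days, and $T=nN$. Given the information at the start of regime $j$, its losses are i.i.d. with distribution $G_j\in\mathcal G$. Both $G_j$ and the bank's report $R_j$ may depend on that information. A backtest is a possibly randomized function of the reports and losses. It tests
$$H_0:\ \rho(G_j)=R_j\ \text{ for all }j\qquad\text{against}\qquad H_1(\varepsilon):\ \rho(G_j)\ge R_j+\varepsilon\ \text{ for all }j .$$

**Definition 2.2.** The *resolution* $\varepsilon^*(n,N)$ is the infimum of the $\varepsilon>0$ for which some backtest has worst-case type I and type II errors summing to at most $1/2$.

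### 2.3 Main Result

For $D\ge1$ define the approximation error and the smoothness index
$$E_D(h)=\inf_{\deg p\le D}\int_0^1|h-p|\,w_0\,du,\qquad s(h)=\sup\{s\ge0:\ E_D(h)=O(D^{-s})\}.$$

**Theorem 2.1.** *Let $h$ be any distortion function satisfying (1).*

*(i) If $\rho$ is a VaR, then $cT^{-1/2}\le\varepsilon^*(n,N)\le CT^{-1/2}$ for all $n,N\ge1$.*

*(ii) If $\rho$ is not a VaR, then for every $\eta>0$ and all $n,N\ge1$,*
$$c_\eta\left\{T^{-1/2}+\frac{E_{\sqrt n\,T^\eta}(h)}{\log^3(eT)}\right\}\ \le\ \varepsilon^*(n,N)\ \le\ C\left\{T^{-1/2}+E_{\sqrt n}(h)\right\}. \tag{3}$$

*The positive constants depend only on $h,\xi,B$ and, for $c_\eta$, on $\eta$.*

*Proof.* See Appendices A and B. ∎

**Corollary 2.1.** *Assume (1), and let $N=\lceil n^\kappa\rceil$ with $\kappa\ge0$. If $\rho$ is not a VaR, then*
$$\sup\{\beta:\ \varepsilon^*(n,N)=O(n^{-\beta})\}=\tfrac12\min\{1+\kappa,\ s(h)\}.$$
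*Moreover, $\varepsilon^*(n,N)=O(T^{-1/2})$ for every $\kappa$ if and only if $\rho$ is a VaR or $h\in C^\infty[0,1]$.*

*Proof.* See Appendix C. ∎

The difficulty lies in the lower bound, where an accurate backtest must be converted into an accurate polynomial. We proceed in four steps.

1. We deform the distribution in one range of quantiles and restore the value of $\rho$ in another. This is possible precisely when $dh$ is not a point mass.
2. Any narrow high-frequency component of $h$ can be made to produce an oscillation of $\rho$ that no test detects. This controls $h$ except in the extreme tails.
3. A compactness argument shows that $h$ is close to a polynomial of bounded degree at every extreme tail scale.
4. The local approximations are joined into one polynomial.

### 2.4 Examples

The indices below are verified in Appendix C.

**Example 2.1.** Let $h$ be piecewise polynomial, and let $k$ be the lowest order of a derivative that jumps in $(0,1)$. Then $s(h)=k+1$. Finite averages of VaRs have index $1$. ES and the range VaR of Cont, Deguest, and Scandolo (2010) have index $2$.

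**Example 2.2.** Let $\max(0,\frac12+\xi)<\gamma<1$. The proportional hazard distortion $u^\gamma$ and the MINMAXVAR distortion $1-(1-u^\gamma)^{1/\gamma}$ of Cherny and Madan (2009) both have $s(h)=2(\gamma-\xi)$.

## 3 Extension to Multiple Scenarios

Kou and Peng also combine risk measurements under several models. A basic case is the average $N^{-1}\sum_j\rho(G_j)$. Suppose that independent samples of size $n$ are drawn from $G_1,\dots,G_N\in\mathcal G$. Let $\bar\varepsilon(n,N)$ be the infimum of the $\varepsilon$ such that some estimator is within $\varepsilon$ of this average with probability at least $3/4$, whatever the $G_j$.

**Theorem 3.1.** *For every $h$ satisfying (1), including VaR, the bounds (3) hold with $\bar\varepsilon$ in place of $\varepsilon^*$.*

*Proof.* See Appendix C. ∎

Thus aggregation over scenarios removes the special status of VaR.

## 4 Application to the Basel Accords

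The Basel trading book rules both backtest daily risk numbers and average them in the capital charge. The table gives the optimal exponent of $n^{-1}$ for the corresponding two tasks in our model, with $N=\lceil n^\kappa\rceil$.

| Risk measure | Direct backtest | Scenario average |
|---|---|---|
| VaR, median shortfall | $(1+\kappa)/2$ | $1/2$ |
| Average of two or more distinct VaRs | $1/2$ | $1/2$ |
| ES, range VaR | $\min\{(1+\kappa)/2,\ 1\}$ | $\min\{(1+\kappa)/2,\ 1\}$ |
| Example 2.2 | $\min\{(1+\kappa)/2,\ \gamma-\xi\}$ | $\min\{(1+\kappa)/2,\ \gamma-\xi\}$ |
| Mean, smoothed ES | $(1+\kappa)/2$ | $(1+\kappa)/2$ |

For direct backtesting, MS has a better exponent than ES exactly when $\kappa>1$. For scenario averages, ES has a better exponent than MS for every $\kappa>0$.

Smoothed ES means $\int \mathrm{ES}_\alpha\,\phi(\alpha)\,d\alpha$, where $\phi$ is a smooth probability density supported in $[\alpha_1,\alpha_2]\subset(0,1)$. It is coherent, satisfies Axioms A1–A5, and lies between $\mathrm{ES}_{\alpha_1}$ and $\mathrm{ES}_{\alpha_2}$. Its distortion is smooth, so it attains $O(T^{-1/2})$ in both tasks for every $\kappa$.

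## 5 Comments

Co-elicitability does not guarantee a good direct backtest. ES and finite averages of VaRs are functions of elicitable vectors, yet both have worse exponents than smoothed ES when $\kappa>1$.

The upper bounds use the regime boundaries. The lower bounds also apply when the boundaries are unknown, but they use the fact that densities in $\mathcal G$ need not be smooth.

The two sides of (3) need not match when $N$ grows faster than every power of $n$. The lower-bound constant is not explicit, and all constants depend on $h$. The table therefore compares rates, and does not rank risk measures at a particular sample size.

## Appendix A. Proof of the Upper Bounds

Write $\|q\|=\int_0^1|q|v\,du$. The substitution $u=\sin^2(\theta/2)$ turns a polynomial $q$ into an even trigonometric polynomial $\tilde q$. It turns $v\,du$ into a constant multiple of $|\sin\theta|^{-2\xi}d\theta$, which is a doubling weight. We use two known results.

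- *Bernstein's inequality* (Mastroianni and Totik 2000). In $L^1$ of a doubling weight on the circle, differentiation has norm at most $CD$ on trigonometric polynomials of degree at most $D$.
- *Jackson's theorem* (DeVore and Lorentz 1993, Ch. 7). An even periodic $C^j$ function $f$ is uniformly within $C_jD^{-j}\|f^{(j)}\|_\infty$ of an even trigonometric polynomial of degree at most $D-1$.

**Lemma A.1.** *If $\deg q\le D$, then for all $j\ge1$,*
$$\|\varphi^jq^{(j)}\|\le(CD)^j\|q\|,\qquad \|q'\|\le CD\int|q-h|w_0\,du+C\int v\,dh. \tag{4}$$
*The second inequality also holds with $h$ replaced by $0$.*

*Proof.* We may assume $j\le D$. Put $r=j/(2D)$. Let $u\le\frac12$ and let $z$ be complex with $|z-u|\le r\varphi(u)$. Then $|z|\le\frac34$, and a square root with nonnegative real part satisfies $|\sqrt z-\sqrt u|\le r$. Applying $2\arcsin$ gives $z=\sin^2(\theta'/2)$ with $|\theta'-\theta|\le4r$. The case $u>\frac12$ is symmetric. Cauchy's estimate now gives
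$$\varphi^j|q^{(j)}(u)|\le j!\,r^{-j}\sum_{k\ge0}|\tilde q^{(k)}(\theta)|\frac{(4r)^k}{k!}.$$
Integrating and iterating Bernstein's inequality bounds the norm by $j!\,r^{-j}e^{4CDr}\|q\|\le(C'D)^j\|q\|$.

For the second inequality, partition $[0,1]$ at the points $\sin^2(i\pi/2M)$, where $M\ge4$. On each interval $I$ other than the two end intervals, the weights vary by bounded factors and $|I|\asymp\varphi/M$. For every constant $c_I$, the mean value theorem gives
$$\int_I|q'|\le C|I|^{-1}\int_I|q-c_I|+|I|\int_I|q''|.$$
Take $c_I$ to be a value of $h$ inside $I$. Then
$$\int_I|q'|v\le CM\int_I|q-h|w_0+C\int_Iv\,dh+\frac CM\int_I\varphi|q''|v.$$
For an end interval $I$ with neighbor $I'$, the bound $\int_0^uv\le Cu\,v(u)$ near $0$ and its mirror image give
$$\int_I|q'|v\le C\int_{I'}|q'|v+\frac CM\int_{I\cup I'}\varphi|q''|v .$$
Sum these inequalities and use $\|\varphi q''\|\le CD\|q'\|$. When $M$ is a large multiple of $D$, the last term is absorbed on the left. ∎

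**Lemma A.2.** *Let $D\ge D_0\ge1$, and let $f\in C^\infty[0,1]$ satisfy*
$$|f^{(j)}|\le C_j\big\{D_0/(\varphi+D_0^{-1})\big\}^j,\qquad j\ge1. \tag{5}$$
*Then $E_D(h)\le\int|h-f|w_0\,du+C_j'D_0^2(D_0/D)^j$ for every $j$.*

*Proof.* Since $|du/d\theta|=\varphi$, the chain rule shows that the $j$th derivative of $f'(\sin^2(\theta/2))$ is $O(D_0^{j+2})$. Jackson's theorem gives a polynomial $q$ of degree at most $D-1$ with $|f'-q|\le CD_0^2(D_0/D)^j$. Add a constant to $q$ so that its primitive $p$ can match $f$ at both endpoints. Then $|f-p|\le CD_0^2(D_0/D)^j\min(u,1-u)$, and the last factor is integrable against $w_0$. ∎

**The general upper bound.** Let $D=\sqrt n$, and let $p(u)=\sum_ib_iu^i$ attain $E_D(h)$. If $\xi\ge0$, finiteness forces $p(0)=0$ and $p(1)=1$. From the losses $L_1,\dots,L_n$ of one regime, form
$$Z=b_0+\sum_{i\ge1}b_i\binom ni^{-1}\sum_{|I|=i}\min_{k\in I}L_k .$$
Its mean is (2) with $p$ in place of $h$. Its bias is therefore at most $BE_D(h)$.

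Let $H(x)=\sum_ib_i\binom ni^{-1}\sum_{|I|=i}\prod_{k\in I}1_{\{L_k>x\}}$. Then $Z-\mathbb EZ$ is the integral of $H-\mathbb EH$ over the support. With $u=\bar G(x)$, the Hoeffding decomposition reads
$$H(x)=\sum_{j}\frac{p^{(j)}(u)}{j!}\binom nj^{-1}\sum_{|I|=j}\prod_{k\in I}\big(1_{\{L_k>x\}}-u\big).$$
The products are orthogonal. Minkowski's inequality, (4), and $j!\binom nj\ge(n/e)^j$ give
$$\mathrm{sd}(Z)\le B\sum_{j\ge1}\frac{\|\varphi^{j-1}p^{(j)}\|}{j!\binom nj^{1/2}}\le\frac{\|p'\|}{\sqrt n}\sum_{j\ge1}\frac{C^j}{\sqrt{j!}}\le C\big(n^{-1/2}+E_D(h)\big).$$

Let $Z_j$ be this statistic in regime $j$. Its conditionally centered versions are martingale differences. Hence $N^{-1}\sum_j(Z_j-\rho(G_j))$ has $L^2$ norm at most $C(T^{-1/2}+E_{\sqrt n}(h))$. Reject when $N^{-1}\sum_j(Z_j-R_j)>\varepsilon/2$. Chebyshev's inequality gives the upper bounds in (3) and in Theorem 3.1.

**The upper bound for VaR.** Let $dh$ be the point mass at $u_0$. The conditional probability that a loss exceeds the report is $u_0$ under $H_0$. Under $H_1(\varepsilon)$ it is at least $u_0+c\min(\varepsilon,1)$. Counting exceedances gives $\varepsilon^*\le CT^{-1/2}$ for large $T$. Bounded $T$ is covered by the general bound. ∎

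## Appendix B. Proof of the Lower Bounds

Let $\varepsilon_0$ be the resolution when the $G_j$ are deterministic and the reports equal one deterministic number. Then $\varepsilon_0\le\varepsilon^*$ and $\varepsilon_0\le3\bar\varepsilon$. We bound $\varepsilon_0$ from below.

### B.1 Deformations That Preserve the Risk Measurement

Fix a small $a>0$. Given $w$ with $|w/w_0-1|\le a$, choose $Q$ with $-Q'=w/W$. Here $W=1$ if $\xi\ge0$. If $\xi=-1$, take $W=\int_0^1w$ and $Q(1)=0$.

Let $\Phi$ be a distribution function on $[0,1]$ with $|\Phi'-1|\le a$. Let $G[\Phi]$ be the law of $Q(U)$, where $U\sim\Phi$. Its quantile density at $\Phi(u)$ is $w(u)/(W\Phi'(u))$, so it belongs to $\mathcal G$ when $a$ is small. Also,
$$\rho(G[\Phi])=r+W^{-1}\int_0^1(h\circ\Phi-h)\,w\,du,\qquad r=\rho(G[\mathrm{id}]). \tag{6}$$

Take a nonnegative $\psi\in C_c^\infty(0,1)$ with $\int\psi\,dh>0$, and put
$$\Lambda(z)=\int\big[h(u+z\psi(u))-h(u)\big]w_0(u)\,du .$$
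A change of variables shows that $\Lambda$ is smooth near $0$, with $\Lambda'(0)=\int\psi w_0\,dh>0$.

For $w=w_0$, compare $\Phi=\mathrm{id}$ with $\Phi=\mathrm{id}+cT^{-1/2}\psi$ on all $T$ days. Their $\chi^2$ divergence is at most $e^{Cc^2}-1$. Taking $c$ small gives, for every $h$,
$$\varepsilon_0\ge cT^{-1/2}. \tag{7}$$
This completes Theorem 2.1(i).

From now on $\rho$ is not a VaR. There are then two functions $\psi_1,\psi_2$ as above with disjoint supports. Fix $0<\eta<\frac12$ and put
$$K=\lceil2/\eta\rceil,\qquad d=K^3,\qquad \tau=n^{-1/2}T^{-\eta},\qquad \ell=\log T .$$
Constants may now depend on $\eta$. By (7), it suffices to treat large $T$.

A *cell* $J$ of scale $\lambda$ is the image of $[1,4]$ under a map $u_J(x)=u_*\pm\lambda x$. Its *enlargement* is the image of $[\frac12,8]$. Cover $(0,1)$ by the interiors of the cells $J_\lambda=[\lambda,4\lambda]$ for all sufficiently small dyadic $\lambda$, their mirror images near $1$, and finitely many further cells. Choose the cells so small that each enlargement lies in $(0,1)$ and misses the support of $\psi_1$ or of $\psi_2$.

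On a cell define
$$h_J=\lambda^{-\xi}\,h\circ u_J,\qquad m_0=\lambda^{1+\xi}\,w_0\circ u_J .$$
Uniformly over cells, $m_0$ is bounded above and below and has bounded derivatives of each order on $[\frac12,8]$. By (1), $h_J$ has total variation at most $C\sqrt\lambda$ there.

Let $P_J$ be a best $L^1[\frac12,8]$ approximation to $h_J$ of degree at most $K$. Put $g_J=(h_J-P_J)1_{[1/2,8]}$. Equivalence of norms on polynomials gives, on $[\frac12,8]$,
$$\|g_J\|_1+\mathrm{TV}(g_J)\le C\sqrt\lambda,\qquad \lambda^\xi(|P_J|+|g_J|)\le C. \tag{8}$$

A *design* on $J$ consists of $\chi\in C_c^\infty(\frac12,8)$ and a function $m$ with $|m/m_0-1|\le a$. Its *response* is the continuous function
$$F(t)=\int_{1/2}^8\big[h_J(x+t\chi(x))-h_J(x)\big]m(x)\,dx .$$
Call $t$ *admissible* if $\|t\chi'\|_\infty\le\min(a,\tau/\sqrt\lambda)$. For such $t$ we have $|F(t)|\le C\|t\chi\|_\infty\mathrm{TV}(h_J)\le C\tau$.

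**Lemma B.1.** *Let $\tilde F$ differ from $F$ by a polynomial of degree at most $K$. Suppose that finitely supported probability measures $\pi_0,\pi_1$ on admissible points and a number $\varepsilon>0$ satisfy*
$$\int\Pi(t,\tilde F(t))\,d\pi_0=\int\Pi(t,\tilde F(t)-\varepsilon)\,d\pi_1 \tag{9}$$
*for all polynomials $\Pi$ of degree at most $d$. Then $\varepsilon\le2\varepsilon_0$, provided $T$ exceeds a constant independent of the cell and the design.*

*Proof.* Put $y=F(t)$ under $\pi_0$ and $y=F(t)-\varepsilon$ under $\pi_1$. By (9), the moments of $(t,y)$ agree up to degree $K^2$. Equality of the means of $y$ gives $\varepsilon\le C\tau$, so $|y|\le C\tau$.

Choose $\psi\in\{\psi_1,\psi_2\}$ supported away from the enlargement, and let $\sigma(y)=\Lambda^{-1}(-y)$. Set $w\circ u_J=\lambda^{-1-\xi}m$ on the enlargement and $w=w_0$ elsewhere. Let $\Phi$ send $u_J(x)$ to $u_J(x+t\chi(x))$ on the enlargement, and let it equal $\mathrm{id}+\sigma(y)\psi$ elsewhere. By (6),
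$$\rho(G[\Phi])=r+(F(t)-y)/W .$$
This is exactly $r$ under $\pi_0$ and exactly $r+\varepsilon/W$ under $\pi_1$.

The density of $U$ is $1+\Delta$, with $\int\Delta=0$ and $\|\Delta\|_2\le C\tau$. Replace $\sigma$ by its Taylor polynomial of degree $K$, obtaining a density $1+\tilde\Delta$. This changes the $n$-fold product by at most $Cn\tau^{K+1}\le CT^{-2}$ in $L^1$. Now expand
$$\prod_{i=1}^n(1+\tilde\Delta(u_i))=\sum_I\prod_{i\in I}\tilde\Delta(u_i).$$
The terms with $|I|\le K$ are polynomials in $(t,y)$ of degree at most $K^2$, so their two prior means agree. By orthogonality, the remaining terms have total squared $L^2$ norm at most $\sum_{j>K}(Cn\tau^2)^j\le CT^{-4}$.

Draw the regimes independently from either prior, and report $r$ throughout. The two laws of the data are within $CNT^{-2}\le C/T$ in total variation. For large $T$, no test has errors summing to at most $1/2$. Hence $\varepsilon_0\ge\varepsilon/W\ge\varepsilon/2$. ∎

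### B.2 High Frequencies

For a kernel $k$ write $k_\omega(x)=\omega k(\omega x)$. Let $\Theta$ be an even real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-1-\delta,1+\delta]$. The constant $\delta\in(0,1)$ is chosen below and depends only on $K$.

**Lemma B.2.** *There is $C_0$ such that, for every cell and every $\omega\ge C_0\max(1,\sqrt\lambda/\tau)$,*
$$\|g_J-g_J*\Theta_\omega\|_{L^1[1,4]}\le C\varepsilon_0\ell+C\omega^{-K}\|g_J\|_1 .$$

*Proof.* Write $g=g_J$. We have $\Theta_{(1+\delta)\omega}-\Theta_\omega=2\,\mathrm{Re}\,k_\omega$, where $k$ is a Schwartz function with spectrum in $[1,1+3\delta]$. Define
$$\varpi(x)=\big(1+\delta\omega\operatorname{dist}(x,[1,4])\big)^{-K},\qquad A=\int|g*k_\omega|\,\varpi\,dx .$$
We first prove
$$A\le C\varepsilon_0+C\omega^{-K}\|g\|_1. \tag{10}$$

The function $\tilde g(x)=e^{-i\omega x}(g*k_\omega)(x)$ has spectrum in $[0,3\delta\omega]$. Thus $\tilde g=\tilde g*\Xi_{\delta\omega}$ for a fixed Schwartz function $\Xi$ whose transform is $1$ on $[-3,3]$. Since $\varpi(x)\le\varpi(y)(1+\delta\omega|x-y|)^K$, it follows that
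$$\int|\tilde g(x+t)-\tilde g(x)|\,\varpi(x)\,dx\le C_K\,\delta\omega|t|\,A\qquad\text{if }\delta\omega|t|\le1,$$
where $C_K$ does not depend on $\delta$. Choose $\delta$ so that this bound applies and is at most $A/2$ for $0\le t\le(d+2)\pi/\omega$.

Put
$$b(y)=\mathrm{Re}\int k_\omega(x-y)\,\overline{\operatorname{sgn}(g*k_\omega)(x)}\,\varpi(x)\,dx .$$
Then $|b|\le C\varpi$. By Fubini's theorem, on the same range of $t$,
$$\Big|\int g(y+t)\,b(y)\,dy-A\cos\omega t\Big|\le A/2 .$$

Fix $\chi_0\in C_c^\infty(\frac12,8)$ equal to $1$ on $[\frac23,7]$. Use the design $\chi=\chi_0$ and $m=m_0+c_1b1_{[2/3,7]}$, with $c_1>0$ small. For large $C_0$, all the $t$ under consideration are admissible. Up to a constant, the response is the sum of three terms.

- The contribution of $P_J$ is a polynomial in $t$ of degree at most $K$.
- The term $\int g(x+t\chi_0(x))m_0(x)\,dx$ has $K$th derivative $O(\|g\|_1)$, by a change of variables. It is therefore within $C\omega^{-K}\|g\|_1$ of a polynomial of degree less than $K$.
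- The term $c_1\int_{2/3}^7g(x+t)b(x)\,dx$ changes by at most $C\omega^{-K}\|g\|_1$ if the integral is extended to $\mathbb R$.

Subtracting the polynomials leaves $\tilde F$ with
$$|\tilde F(t)-c_1A\cos\omega t|\le c_1A/2+C\omega^{-K}\|g\|_1 .$$

If the last term is at least $c_1A/4$, then (10) holds. Otherwise the values $\tilde F(j\pi/\omega)$ alternate between at least $c_1A/4$ and at most $-c_1A/4$. By continuity there are $t_0<\dots<t_{d+1}$ with $\tilde F(t_j)=0$ for even $j$ and $\tilde F(t_j)=c_1A/8$ for odd $j$.

The divided difference at these nodes has alternating coefficients and annihilates polynomials of degree at most $d$. Normalizing its even and odd parts gives $\pi_0,\pi_1$ satisfying (9) with $\varepsilon=c_1A/8$. Lemma B.1 proves (10).

Finally, sum (10) over the frequencies $(1+\delta)^i\omega$ until a frequency $\omega'\ge T$ is reached. There are $O(\ell)$ terms. By (7) and (8), the remainder satisfies $\|g-g*\Theta_{\omega'}\|_1\le C/\omega'\le C\varepsilon_0$. ∎

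### B.3 The Extreme Tails

Let $e(\lambda)$ be the $L^1[1,4]$ distance from $h_{J_\lambda}$ to the polynomials of degree at most $K$. By (8), $e(\lambda)\le C\sqrt\lambda$. Let $\lambda_0$ be the largest dyadic number not exceeding $\tau^2T^{-2\eta}$.

**Lemma B.3.** *For all dyadic $\lambda\le\lambda_0$ we have $e(\lambda)\le C\varepsilon_0\ell$. The same holds for the mirror cells.*

*Proof.* The argument is identical at both ends, so we work near $0$. Suppose the claim fails along a sequence of pairs $(n,N)$ with $T\to\infty$.

*Step 1: choosing a scale.* Following the device of Pólya peaks, let $\lambda$ maximize $e(\lambda)\min\{1,(\lambda_0/\lambda)^K\}$ over the cells near $0$. The maximum divided by $\varepsilon_0\ell$ tends to infinity, so
$$e(\lambda)/(\varepsilon_0\ell)\to\infty. \tag{11}$$
By (7), $\lambda\le C\lambda_0T^{1/(2K)}$, and hence $\lambda/\tau^2\to0$. For each fixed dyadic $\mu$, maximality eventually gives $e(\mu\lambda)\le\max(1,\mu^K)\,e(\lambda)$.

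Let $P$ attain $e(\lambda)$, and put
$$f_T(x)=\big(\lambda^{-\xi}h(\lambda x)-P(x)\big)/e(\lambda).$$
Its $L^1[1,4]$ norm is $1$. Its $L^1[\mu,4\mu]$ distance from the polynomials of degree at most $K$ is
$$\mu^{1+\xi}\,e(\mu\lambda)/e(\lambda)\le\mu^{1+\xi}\max(1,\mu^K). \tag{12}$$
Consecutive intervals overlap, so $f_T$ is bounded in $L^1_{\rm loc}(0,\infty)$. In particular, $g_{J_{\mu\lambda}}/e(\lambda)$ is bounded in $L^1$ for each $\mu$.

By Lemma B.2 and (11), this last function is within $o(1)+C_\mu\omega^{-K}$ of its convolution with $\Theta_\omega$ in $L^1[1,4]$, for every fixed $\omega\ge C_0$. For fixed $\omega$ those convolutions form a precompact family. Moreover, $\mu^{-\xi}f_T(\mu\,\cdot)$ differs from $g_{J_{\mu\lambda}}/e(\lambda)$ by a bounded sequence of polynomials of degree at most $K$. A subsequence of $f_T$ therefore converges in $L^1_{\rm loc}(0,\infty)$.

The limit is not a polynomial. Degree at most $K$ is excluded because the distance in (12) equals $1$ at $\mu=1$. For a higher degree, that distance would grow at least like $\mu^{K+2}$, which contradicts (12) because $\xi<1$.

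Hence there is a fixed $\mu$ such that, for $J=J_{\mu\lambda}$ and along a further subsequence,
$$g_J/e(\lambda)\to g\quad\text{in }L^1[\tfrac12,8],$$
where $g$ is not a.e. equal to any polynomial on $(1,4)$.

*Step 2: independent deformations.* We claim that for $\chi=\chi_0$ or $\chi=x\chi_0$, the functions $g(x+t\chi(x))$ with $\|t\chi'\|_\infty\le a$ span an infinite-dimensional subspace of $L^1[1,4]$.

Suppose both spans are finite-dimensional. They then contain all distributional $t$-derivatives at $t=0$. The first choice of $\chi$ makes the $g^{(j)}$ linearly dependent. So $g$ solves a constant-coefficient differential equation and agrees on $(1,4)$ with an entire function $\sum_k g_kx^k$.

The second choice gives a nontrivial relation $\sum_jc_jx^jg^{(j)}=0$. Thus
$$g_k\sum_jc_j\,k(k-1)\cdots(k-j+1)=0\qquad\text{for all }k .$$
Only finitely many $g_k$ can be nonzero, a contradiction.

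*Step 3: matching moments.* Choose such a $\chi$, and choose $L=(d+1)^2$ points $t_j$ giving linearly independent functions. These points are eventually admissible, because $\mu\lambda/\tau^2\to0$. As $b$ ranges over a small ball in $L^\infty[1,4]$, the vectors with coordinates
$$y_j=\int_{1/2}^8g(x+t_j\chi(x))\,\big(x^{-1-\xi}+b(x)\big)\,dx$$
fill a set with nonempty interior in $\mathbb R^L$.

Let $\mathbf v(t,y)=(t^iy^k)_{i+k\le d}$. The vectors $\mathbf v(t_j,y_j)$ span their ambient space when $y_j=t_j^{d+1}$, by the Vandermonde determinant. They therefore span it for all $(y_j)$ outside a proper algebraic set. Fix a small $b$ for which they span.

Use the design $(\chi,m_0+b)$ on $J$, and put
$$\tilde F(t)=\int g_J(x+t\chi(x))\,(m_0+b)(x)\,dx .$$
This differs from the response by a polynomial of degree at most $K$. Since $m_0\to x^{-1-\xi}$ uniformly, the numbers $y_j'=\tilde F(t_j)/e(\lambda)$ converge to $y_j$.

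By the spanning property, the equation
$$\sum_j\pi_{0,j}\,\mathbf v(t_j,y_j')=\frac1L\sum_j\mathbf v(t_j,y_j'-c)$$
has a solution $\pi_{0,j}=1/L+O(c)$, uniformly far along the sequence. For a fixed small $c>0$ these weights are positive. The constant coordinate shows that they sum to one.

Thus (9) holds with uniform $\pi_1$ and $\varepsilon=c\,e(\lambda)$. Lemma B.1 gives $c\,e(\lambda)\le2\varepsilon_0$, contradicting (11). ∎

### B.4 Joining the Approximations

For $\lambda\le\lambda_0$, let $p_\lambda(u)$ be the polynomial attaining $e(\lambda)$, returned to the original coordinates. Put $z_\lambda=\min(\varepsilon_0\ell,\sqrt\lambda)$. Lemma B.3 and the overlap of consecutive cells give
$$\int_{J_\lambda}|h-p_\lambda|\,w_0\le Cz_\lambda,\qquad \sup_{[0,4\lambda]}|p_\lambda-p_{\lambda/2}|\le C\lambda^\xi z_\lambda. \tag{13}$$
Also, $|p_\lambda|\le Ch(4\lambda)$ on $[0,4\lambda]$, so $p_\lambda(0)\to0$ as $\lambda\to0$.

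If $\xi\ge0$, summing (13) and using (7) gives $|p_\lambda(0)|\le C\lambda^\xi\min(\varepsilon_0\ell^2,\sqrt\lambda)$. In this case replace $p_\lambda$ by $p_\lambda-p_\lambda(0)$.

For all our values of $\xi$, (13) now holds with $z_\lambda=\min(\varepsilon_0\ell^2,\sqrt\lambda)$. Furthermore,
$$\int_0^{4\lambda}|p_\lambda-p_{\lambda/2}|\,w_0\le Cz_\lambda,$$
because either $w_0=1$ or the difference vanishes at $0$. Telescoping yields
$$\int_0^{4\lambda_0}|h-p_{\lambda_0}|\,w_0\le C\sum_{\lambda\le\lambda_0}z_\lambda\le C\varepsilon_0\ell^3 .$$
Set $f_J=p_{\lambda_0}$ on all cells near $0$ of scale at most $\lambda_0$. Proceed symmetrically near $1$, using $1-h$.

There are $O(\ell)$ remaining cells. Let $D_0=\sqrt n\,T^{3\eta}$. On each remaining cell take $\omega=\sqrt\lambda D_0$ and define
$$f_J\circ u_J=\lambda^\xi\,(P_J+g_J*\Theta_\omega).$$
Here $\omega\ge cT^\eta$ and $\omega=T^{2\eta}\sqrt\lambda/\tau$. Lemma B.2 therefore gives $\int_J|h-f_J|w_0\le C\varepsilon_0\ell$. By (8), $|f_J^{(j)}|\le C_j(D_0/\sqrt\lambda)^j$ on $J$.

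Let $\{\zeta_J\}$ be a smooth partition of unity subordinate to the cells, with $|\zeta_J^{(j)}|\le C_j\lambda^{-j}$. The function $f=\sum_J\zeta_Jf_J$ is a polynomial within distance $\lambda_0$ of each endpoint. It satisfies (5), and $\int|h-f|w_0\le C\varepsilon_0\ell^3$.

Apply Lemma A.2 with $D=D_0T^\eta$ and $j$ large. Together with (7), this gives
$$E_{\sqrt n\,T^{4\eta}}(h)\le C\varepsilon_0\ell^3+C/T\le C'\varepsilon_0\ell^3 .$$
Since $\eta$ can be arbitrarily small, Theorem 2.1 follows. ∎

## Appendix C. Remaining Proofs

**Proof of Corollary 2.1.** The upper bound in (3) shows that the exponent is at least the stated value.

Conversely, suppose $\varepsilon^*=O(n^{-\beta})$. Then $\beta\le(1+\kappa)/2$. Also $E_{D_n}(h)=O(n^{-\beta}\log^3n)$ with $D_n\asymp n^{1/2+\eta(1+\kappa)}$. Since $E_D$ is nonincreasing,
$$s(h)\ge\frac{\beta}{1/2+\eta(1+\kappa)}.$$
Let $\eta\to0$.

If $h$ is smooth, Lemma A.2 with $f=h$ and $D_0=1$ gives $s(h)=\infty$, and (3) gives the rate $T^{-1/2}$ for every $\kappa$. Conversely, if $\rho$ is not a VaR and this rate holds for every $\kappa$, then $s(h)=\infty$. Let $p_D$ attain $E_D(h)$. Since $w_0\ge1$, the Markov–Nikolskii inequality $\|q^{(j)}\|_\infty\le C_jD^{2j+2}\|q\|_{L^1[0,1]}$ for $\deg q\le D$ shows that $p_{2^i}$ converges in every $C^j[0,1]$. The limit equals $h$ a.e., and hence everywhere by monotonicity and (1). ∎

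**Verification of the examples.** In Example 2.1, join adjacent pieces by a smooth cutoff within $O(1/D_0)$ of each knot. In Example 2.2, use cutoffs to make $h$ constant within $O(D_0^{-2})$ of the endpoints. The resulting functions satisfy (5), with weighted errors $O(D_0^{-k-1})$ and $O(D_0^{-2(\gamma-\xi)})$. Lemma A.2 with $D=D_0^{1+\eta}$ shows that $s(h)$ is at least the stated value.

Conversely, suppose $E_D(h)=O(D^{-s})$, and fix an integer $j>\max(s,k+1)$, omitting $k$ in Example 2.2. Applying (4) with $h=0$ to the differences $p_{2^{i+1}}-p_{2^i}$ gives
$$\int\varphi^j|p_D^{(j)}|\,w_0=O(D^{j-s})\qquad\text{for dyadic }D .$$
Let $I$ be an interval of length $1/D$ centered at the relevant knot, or $I=[D^{-2},2D^{-2}]$. By Taylor's formula, $h$ is within $O(D^{-s})$ of a polynomial of degree less than $j$ in $L^1(I,w_0)$. Rescaling $I$ shows that this distance is at least $cD^{-k-1}$ or $cD^{-2(\gamma-\xi)}$, respectively. ∎

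**Proof of Theorem 3.1.** The upper bound was proved in Appendix A. Since $\varepsilon_0\le3\bar\varepsilon$, Appendix B gives the lower bound unless $dh$ is a point mass, say at $u_0$.

In that case $s(h)=1$. By (7), it suffices to prove $\bar\varepsilon\ge c\tau$ for each $\eta>0$, with $\tau$ and $K$ as in Appendix B. For bounded $N$ this follows from (7), so let $N$ be large.

In (6) take
$$w(u)=w_0(u_0)\Big(1+\frac a2\cos\frac{u-u_0}{\tau}\Big)$$
on a small fixed neighborhood of $u_0$, and $w=w_0$ elsewhere. Take $\Phi=\mathrm{id}+t\chi$, where $\chi\in C_c^\infty(0,1)$ equals $1$ near $u_0$. For small $t$,
$$\rho(G[\Phi])=r+\frac{w_0(u_0)}W\Big(t+\frac{a\tau}2\sin\frac t\tau\Big).$$

Give $t_j=(j+\frac12)\pi\tau$, $0\le j\le K+1$, the weight $2^{-K}\binom{K+1}j$. The even and odd nodes define two priors whose moments agree up to degree $K$. The product expansion in Lemma B.1 shows that the two laws of the data are within $C/T$ in total variation.

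The prior means of $\rho$ differ by $\Gamma=a\,w_0(u_0)\tau/W$, and all its values are within $C\tau$ of $r$. For large $N$, the scenario average is within $\Gamma/4$ of its prior mean with probability at least $0.9$. An estimator with accuracy below $\Gamma/4$ would therefore distinguish the priors with errors summing to at most $0.7$. This contradicts the total variation bound. Hence $\bar\varepsilon\ge\Gamma/4\ge c\tau$. ∎
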